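# Recovering a Bounded-Degree Graph from Matrix-variate Data under Unknown Mixing and Temporal Incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix graphical models are often fitted to electroencephalography (EEG) data, although each electrode records a mixture of the sources whose network is of interest. We study exact recovery of the source graph from $n$ Gaussian $p\times q$ matrices whose rows have been mixed by an arbitrary unknown invertible matrix. We assume that the graph has bounded degree and that the source precision matrix has bounded eigenvalues and is built from $K$ known temporal matrices. We also assume that the temporal profiles of small sets of edges and vertices are linearly independent with a margin $\alpha$. We propose a form of neighborhood selection in which matrix rank replaces sparsity. When $K$ and $1/\alpha$ are polylogarithmic in $p$, it recovers the graph up to isomorphism with high probability from $nq\ge p\,\mathrm{polylog}(p)$, even if $n=1$. It uses $p^5\,\mathrm{polylog}(p)$ operations after one covariance computation, and neither power of $p$ depends on the degree. We also prove that every method needs $nq$ of order $p$. The independence assumption holds with high probability if the precision entries fluctuate independently, by a fixed small amount, over $\log p$ epochs. In that model a constant number of epochs already allows $nq=p^{1+\epsilon}$.

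**Keywords:** Gaussian graphical model; matrix data; volume conduction; support recovery; blind source separation; minimax lower bound.

## 1 Introduction

A multichannel recording is naturally a $p\times q$ matrix, with one row per channel and one column per time point. Its row graph joins two channels when they are dependent given all the others. Most estimators of this graph assume a separable covariance $V\otimes U$ and look for the zeros of $U^{-1}$ (Leng and Tang, 2012; Yin and Li, 2012; Zhou, 2014). Shin, Lim and Park (2025) adapted the neighborhood selection of Meinshausen and Bühlmann (2006) to this model. They gave an exact recovery result for sufficiently strong edges under incoherence, bounded degree and bounded eigenvalues, with $nq$ acting as the effective sample size.

Their application to EEG points to a harder problem. To explain why the estimated electrode network is dense, they appeal to volume conduction: one neural source is picked up by many electrodes (Nolte et al., 2004). The data are then $X=AS$, where the rows of $S$ are the sources and $A$ is an unknown mixing matrix. The brain network is the row graph of $S$. A separable model says nothing about this graph, because the law of $X$ depends on $A$ and $U$ only through $AUA^\top$. Every source graph fits equally well. We ask how much data and computation are needed to recover the source graph once separability is dropped.

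When the graph has no edges, this is second-order blind source separation, which is solved by joint diagonalization (Belouchrani et al., 1997; Pham and Cardoso, 2001). Haufe et al. (2010) allowed sparsely connected sources. They fit a penalized likelihood with non-Gaussian innovations and evaluate it by simulation.

Guarantees for dependent sources come mostly from causal representation learning. Zhang et al. (2024) identify a latent Markov network with edge set $E$, even under nonlinear mixing, from $2p+|E|+1$ distributions. Jin and Syrgkanis (2023) recover a linear non-Gaussian causal model from at least $p$ environments. Both results assume that the distributions are known exactly. Lee, Jin and Aragam (2026) obtain finite-sample bounds from logarithmically many environments generated by multi-node interventions. The preprint *Latent Covariate-Dependent Graphical Models* (arXiv:2612.45952) obtains identification from covariates that leave some latent factors unaffected. To our knowledge, no earlier work determines the sample size needed for exact recovery of the source graph when all entries of the sparse precision matrix may vary.

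This paper determines that sample size up to logarithmic factors, and attains it in polynomial time. We assume bounded degree, bounded eigenvalues, a known temporal basis of size $K$, and a temporal incoherence condition with margin $\alpha$. If $K$ and $1/\alpha$ are polylogarithmic, then $nq\ge p\,\mathrm{polylog}(p)$ suffices for every invertible $A$ (Theorem 1), while $nq\le cp$ does not (Theorem 2). Proposition 1 shows that the incoherence condition is typical.

Our starting point is that the number of neighbors of a source survives mixing as the rank of a matrix. Jin and Syrgkanis (2023) similarly read in-degrees from dimensions of spans, after independent component analysis has supplied the relevant directions. With Gaussian data these directions must be found, which means finding low-rank matrices in a linear space. The standard lifting for this task (Johnston, Lovitz and Vijayaraghavan, 2023) puts the rank in the exponent of $p$. Moreover, at nearly linear sample size the linear space is known only to inverse polylogarithmic accuracy. We address both difficulties with a pruned search and a spectral filter that sorts sources by degree. The filter rests on an inequality for Koszul flattenings of sparse symmetric matrices (Lemma 3).

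Section 2 describes the model and the method. Section 3 gives the assumptions and results, and Section 4 discusses their limits. All proofs are in the Appendix.

We use the following notation. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The $r$-th largest singular value of $Y$ is $\sigma_r(Y)$, and $\rho_r(Y)$ is the Frobenius distance from $Y$ to the matrices of rank at most $r$. The orthogonal projector onto a subspace $\mathcal F$ is $\Pi_{\mathcal F}$. The distance between two subspaces is the spectral norm of the difference of their projectors. For $Q\subset[p]=\{1,\dots,p\}$, we write $\mathbb R^Q$ for the vectors supported on $Q$, and $Y_Q$ for the rows of $Y$ indexed by $Q$.

## 2 Method

### 2.1 Mixed matrix-variate data and graph structure

We observe $X^{(i)}=AS^{(i)}$ for $i\in[n]$. The matrix $A\in\mathbb R^{p\times p}$ is invertible and unknown. The $S^{(i)}$ are independent copies of a $p\times q$ matrix $S$ with

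$$
\mathrm{vec}(S)\sim N(0,\Omega^{-1}),\qquad \Omega=\sum_{k=1}^K\Psi_k\otimes\Theta_k. \tag{1}
$$

The $p\times p$ matrices $\Theta_k$ are unknown. The $q\times q$ matrices $\Psi_k$ are known and satisfy $\mathrm{tr}(\Psi_k^\top\Psi_l)=q\,\mathbf 1\{k=l\}$. Neither needs to be symmetric. For example, the $\Psi_k$ may be circular time shifts, or rescaled projectors onto epochs or frequency bands.

Rows $a\ne b$ of $S$ are conditionally independent given the other rows exactly when $(\Theta_k)_{ab}=0$ for all $k$. The *source graph* $G$ joins all other pairs. Let $\mathcal N[a]$ consist of $a$ and its neighbors. A *link* is an edge $ab$ of $G$ or a loop $aa$. Its *signature* is

$$
\theta_{ab}=\tfrac12\big((\Theta_k)_{ab}+(\Theta_k)_{ba}\big)_{k\in[K]}\in\mathbb R^K,
$$

which records how the link varies over lags, epochs or frequencies.

Put $M_k=\tfrac12A^{-\top}(\Theta_k+\Theta_k^\top)A^{-1}$, and let $M[x]=(M_1x,\dots,M_Kx)\in\mathbb R^{p\times K}$. The column $Ae_a$ is the spatial pattern of source $a$, and

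$$
M[Ae_a]=\sum_{b\in\mathcal N[a]}(A^{-\top}e_b)\,\theta_{ab}^\top. \tag{2}
$$

If the signatures at $a$ are linearly independent, this matrix has rank $|\mathcal N[a]|$ and column space $A^{-\top}\mathbb R^{\mathcal N[a]}$. We therefore select neighborhoods by searching for vectors $x$ at which $M[x]$ has low rank.

### 2.2 Neighborhood selection by rank

The method takes a degree bound $d\ge1$, a confidence parameter $\beta\ge1$ and a tuning parameter $\lambda\ge3$. Set

$$
s=(d+1)(d+2),\qquad \delta=\lambda^{-16(d+1)},\qquad J=2d+2+\Big\lceil \frac{4\log p}{\log(1/\delta)}\Big\rceil .
$$

**Step 1 (moment estimation).** Let $\hat C$ be the $pK\times pK$ matrix with blocks

$$
\hat C_{kl}=\frac1{nq}\sum_{i=1}^nX^{(i)}\Psi_k\Psi_l^\top (X^{(i)})^\top .
$$

Put $\hat U=\hat C_{11}$. Whiten the data by replacing $X^{(i)}$ with $\hat U^{-1/2}X^{(i)}$, and update $\hat C$ accordingly. Solve the linear equations

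$$
\sum_{l=1}^K\hat C_{kl}\tilde M_l=\frac{\mathrm{tr}(\Psi_k)}{q}\,I_p,\qquad k\in[K]. \tag{3}
$$

Set $\hat M_k=(\tilde M_k+\tilde M_k^\top)/2$ and $\hat M[x]=(\hat M_1x,\dots,\hat M_Kx)$.

Steps 2 and 3 are carried out for each $r=1,\dots,\min(d+1,K,p)$.

**Step 2 (degree filter).** Let $\Lambda^j$ be the $j$-th exterior power of $\mathbb R^K$, with its standard inner product. Define $\hat{\mathcal K}:\mathbb R^p\otimes\Lambda^{r-1}\to\mathbb R^p\otimes\Lambda^{r}$ by

$$
\hat{\mathcal K}(x\otimes\omega)=\sum_{k=1}^K\hat M_kx\otimes(e_k\wedge\omega).
$$

Let $\Pi$ be the spectral projector of $\hat{\mathcal K}^\top\hat{\mathcal K}$ for eigenvalues at most $\delta^2$. Define the symmetric $p\times p$ matrix $T$ by

$$
v^\top Tv=\sum_\omega\|\Pi(v\otimes\omega)\|^2,
$$

where $\omega$ runs over the standard basis of $\Lambda^{r-1}$. Let $\hat P_r$ be the spectral projector of $T$ for eigenvalues at most $\delta$.

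**Step 3 (pruned search).** Draw a $K\times J$ standard Gaussian matrix $\Xi$, and let $\Xi_j$ be its first $j$ columns. For an $r\times j$ matrix $Z$, define the quadratic form

$$
H_Z(x)=\|\hat M[x]\,\Xi_j\,\Pi_{\ker Z}\|_F^2 .
$$

Say that $Z$ *passes* if some $x\neq0$ satisfies

$$
\delta^{-2}H_Z(x)+\|x\|^2\le\lambda^2\|\hat P_rx\|^2. \tag{4}
$$

This is decided by one $p\times p$ eigenvalue computation.

Start from a list containing the empty matrix. For $j=1,\dots,J$, append each column in $(\delta\mathbb Z\cap[-\lambda,\lambda])^r$ to each listed matrix, and keep only the extensions that pass. Abandon the run if the list ever exceeds $p^2\delta^{-(s+1)^2}$ members.

For each $Z$ in the final list, take a unit vector $x$ minimizing $H_Z$. If

$$
\rho_r(\hat M[x])+\delta\le\delta^{1/3}\sigma_r(\hat M[x]), \tag{5}
$$

*accept* the span $\mathcal F$ of the first $r$ left singular vectors of $\hat M[x]$. Make $\lceil\beta\log p\rceil$ independent runs.

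**Step 4 (assembly).** Pool the accepted subspaces over all runs and all $r$. Write $\mathcal F\preceq\mathcal F'$ if $\|(I-\Pi_{\mathcal F'})\Pi_{\mathcal F}\|\le\delta^{1/4}$. Treat two subspaces as duplicates if the relation holds in both directions, and keep one copy of each.

Let $\mathcal P(\mathcal F)$ be the span of the right singular vectors, with singular value at most $\delta^{1/4}$, of the linear map $x\mapsto(I-\Pi_{\mathcal F})\hat M[x]$. In order of increasing dimension, compute

$$
\mu(\mathcal F)=\dim\mathcal P(\mathcal F)-\sum_{\mathcal F'\preceq\mathcal F,\ \mathcal F'\ne\mathcal F}\mu(\mathcal F'). \tag{6}
$$

The estimate $\hat G$ has $\mu(\mathcal F)$ vertices of type $\mathcal F$. Distinct vertices of types $\mathcal F$ and $\mathcal F'$ are joined if $\|\Pi_{\mathcal F}\Pi_{\mathcal P(\mathcal F')}\|>\delta^{1/4}$.

**Remark.**

1. Equation (3) is of Yule–Walker type. If $\Psi_1=I_q$, then $\hat U$ is the row-wise sample covariance used by Zhou (2014) and Shin, Lim and Park (2025).

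2. The matrix $Z$ is a guess for the row space of (2) after compression by $\Xi$. Solving for $x$ from a guessed kernel is a familiar approach to the MinRank problem (Goubin and Courtois, 2000). Growing candidates one coordinate at a time is reminiscent of Kushilevitz and Mansour (1993). The full grid has more than $p^{4r}$ points, and the pruning removes $r$ from this exponent.

3. A source with $|\mathcal N[a]|<r$ is compatible with too many guesses and would defeat the pruning. The projector $\hat P_r$ removes all such sources at once. Removing their estimated patterns one by one could inflate the error by a factor $\sqrt p$. The map $\hat{\mathcal K}$ is a Koszul flattening (Landsberg and Ottaviani, 2013), which Kothari, Moitra and Wein (2024) used for tensor decomposition.

### 2.3 Tuning parameter selection

All thresholds are powers of $\lambda$, and one value serves every node. The theory requires $\lambda$ to exceed a power of the quantity $\kappa$ defined below. A conservative choice remains valid, at the price of a larger sample size and a longer search.

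## 3 Theoretical results

Our first assumption takes the place of the irrepresentability condition of the lasso.

**Assumption 1 (Temporal $\alpha$-incoherence).** For some $\alpha\in(0,1]$, every set $\mathcal E$ of at most $s=(d+1)(d+2)$ links satisfies

$$
\Big\|\sum_{e\in\mathcal E}z_e\theta_e\Big\|\ge\alpha\|z\|\qquad\text{for all }z\in\mathbb R^{\mathcal E}.
$$

For a single edge, this is a minimum signal condition. For several links, it says that they behave differently over time. A separable model violates it because all its signatures are proportional. Only $s$ links are compared at once, so $K$ can be far smaller than $p$.

**Assumption 2 (Maximum degree).** Every vertex of $G$ has at most $d$ neighbors.

**Assumption 3 (Bounded eigenvalues).** For some $L\ge1$, the eigenvalues of $\Omega$ lie in $[1/L,L]$, and $\|\Psi_k\|^2\le LK$ for all $k$.

These conditions do not involve $A$, which may be dense and arbitrarily ill-conditioned. Let $p\ge3$ and put

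$$
\kappa=\frac{2KL\log p}{\alpha}.
$$

We count operations in exact real arithmetic, charging $O(m^3)$ for an $m\times m$ spectral decomposition.

**Theorem 1 (Exact recovery).** *There are constants $C_1,C_2$, depending only on $d$, with the following property. Suppose that Assumptions 1–3 hold, and that*

$$
\lambda\ge\kappa^{C_1},\qquad nq\ge\lambda^{C_2}\,p .
$$

*Then, for every invertible $A$, the following statements hold with probability at least $1-2e^{-p}-(d+1)p^{-\beta}$.*

*(i) Graph recovery: $\hat G$ is isomorphic to $G$.*

*(ii) Pattern recovery: under one such isomorphism, if source $a$ has type $\mathcal F$, then $\mathcal P(\mathcal F)$ is within distance $1/\lambda$ of*

$$
\mathrm{span}\{\hat U^{-1/2}Ae_c:\ \mathcal N[c]\subset\mathcal N[a]\}.
$$

*(iii) Computation: once $\hat C$ is formed, the method uses at most $\beta^2\lambda^{C_2}p^5$ operations.*

*The same conclusions hold if $\mathrm{vec}(S)\sim N(0,\Sigma)$ for any $\Sigma$ with $\|\Sigma-\Omega^{-1}\|\le\lambda^{-C_2}$.*

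The core of the proof is a count of the guesses that pass. After the degree filter, each of them is explained by the signatures near a single vertex. The count therefore involves a choice of one vertex out of $p$, rather than of $r$ vertices. The proof is in Appendix A.

The next result shows that the factor $p$ in the sample size is necessary.

**Theorem 2 (Lower bound).** *There is a numerical constant $c>0$ with the following property. Let $\Omega$ satisfy Assumptions 1–3, and suppose that one component of its graph is a single edge. Obtain $\Omega'$ by setting the entries for this edge to zero in every $\Theta_k$. Then $\Omega'$ satisfies the same assumptions. If*

$$
nq\le c\,p/L^4,
$$

*then for every estimator there is an orthogonal $A$ such that, under $\Omega$ or under $\Omega'$, the estimate fails to be isomorphic to the source graph with probability at least $0.45$.*

Finally, Assumption 1 holds after a small random perturbation of any model with enough symmetric temporal matrices.

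**Proposition 1.** *Let the $\Psi_k$ be symmetric, and let $K\ge2s$ and $\sigma\in(0,1]$. Suppose that $\theta_e=\bar\theta_e+\sigma K^{-1/2}u_e$ for every link $e$. Here the $\bar\theta_e$ are arbitrary, and the $u_e$ are independent and uniform on $[-1,1]^K$. With probability at least $1-1/p$, Assumption 1 holds with*

$$
\alpha=\frac{\sigma}{16\sqrt s}\,p^{-(4s+2)/K}.
$$

These results have several consequences. In each of them $d$ and $L$ are fixed, and $\lambda=\kappa^{C_1}$.

1. If $K$ and $1/\alpha$ are polylogarithmic in $p$, then $nq=p\,\mathrm{polylog}(p)$ suffices. This is optimal up to logarithmic factors whenever the class contains a model with an isolated edge. There is no separate condition on $n$, so one long recording is enough.

2. For a concrete class, divide the time points into $K$ equal epochs, and let $\Psi_k$ be $\sqrt K$ times the coordinate projector onto epoch $k$. Take a $p\times p$ precision matrix with degree at most $d$ and eigenvalues in $[2/L,L/2]$. In each epoch, perturb the entry of each link by an independent uniform variable on $[-\sigma,\sigma]$, for a fixed $\sigma\le1/(L(d+1))$. Assumptions 2 and 3 hold, and Proposition 1 applies. For $K=\lceil\log p\rceil$ and large $p$, the margin $\alpha$ is bounded below, so the preceding conclusion holds. Without the perturbation the model is separable, and no amount of data identifies the graph.

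3. In the same class, fix $\epsilon>0$ and let $K$ be a sufficiently large constant depending on $d$ and $\epsilon$. Then $\lambda^{C_2}\le p^\epsilon$ for large $p$. Thus a number of epochs independent of $p$ gives exact recovery from $nq\ge p^{1+\epsilon}$, using $\beta^2p^{5+\epsilon}$ operations.

4. The last sentence of Theorem 1 allows dense errors in the model. It covers, for example, independent Gaussian sensor noise whose covariance is at most $\lambda^{-C_2}/L$ times that of the signal.

## 4 Discussion

Unknown mixing raises the effective sample size needed for graph recovery to order $p$. Under temporal incoherence with polylogarithmic $K$ and $1/\alpha$, and with bounded degree and eigenvalues, it costs only logarithmic factors more.

These guarantees are theoretical. The exponents $C_1$ and $C_2$ are large and have not been optimized. We report no numerical experiments, and we do not claim that the grid search is practical at the dimensions of a typical EEG study. We also do not know whether the logarithmic gap between Theorems 1 and 2 can be closed.

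The model has three main restrictions. The temporal basis is known, the number of sources equals the number of channels, and sensor noise must be weak. The second seems the most serious for applications. With fewer channels than sources, the observed precision matrix is no longer congruent to a sparse one, and identity (2) is lost.

## References

Belouchrani, A., Abed-Meraim, K., Cardoso, J.-F. and Moulines, E. (1997). A blind source separation technique using second-order statistics. *IEEE Trans. Signal Process.* 45.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

Draisma, J., Kuhnt, S. and Zwiernik, P. (2013). Groups acting on Gaussian graphical models. *Ann. Statist.* 41.

Goubin, L. and Courtois, N. (2000). Cryptanalysis of the TTM cryptosystem. *ASIACRYPT*.

Haufe, S., Tomioka, R., Nolte, G., Müller, K.-R. and Kawanabe, M. (2010). Modeling sparse connectivity between underlying brain sources for EEG/MEG. *IEEE Trans. Biomed. Eng.* 57.

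Jin, J. and Syrgkanis, V. (2023). Learning causal representations from general environments: identifiability and intrinsic ambiguity. arXiv:2311.12267.

Johnston, N., Lovitz, B. and Vijayaraghavan, A. (2023). Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond. *FOCS*.

Kothari, P. K., Moitra, A. and Wein, A. S. (2024). Overcomplete tensor decomposition via Koszul–Young flattenings. Preprint.

Kushilevitz, E. and Mansour, Y. (1993). Learning decision trees using the Fourier spectrum. *SIAM J. Comput.* 22.

Landsberg, J. M. and Ottaviani, G. (2013). Equations for secant varieties of Veronese and other varieties. *Ann. Mat. Pura Appl.* 192.

*Latent Covariate-Dependent Graphical Models.* arXiv:2612.45952.

Lee, I., Jin, T. and Aragam, B. (2026). Beyond identifiability: learning causal representations with few environments and finite samples. arXiv:2603.25796.

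Leng, C. and Tang, C. Y. (2012). Sparse matrix graphical models. *J. Amer. Statist. Assoc.* 107.

Meinshausen, N. and Bühlmann, P. (2006). High-dimensional graphs and variable selection with the lasso. *Ann. Statist.* 34.

Nolte, G., Bai, O., Wheaton, L., Mari, Z., Vorbach, S. and Hallett, M. (2004). Identifying true brain interaction from EEG data using the imaginary part of coherency. *Clin. Neurophysiol.* 115.

Pham, D.-T. and Cardoso, J.-F. (2001). Blind separation of instantaneous mixtures of nonstationary sources. *IEEE Trans. Signal Process.* 49.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.

Shin, M., Lim, J. and Park, S. (2025). Graph estimation based on neighborhood selection for matrix-variate data. arXiv:2507.04711.

Yin, J. and Li, H. (2012). Model selection and estimation in the matrix normal graphical model. *J. Multivariate Anal.* 107.

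Zhang, K., Xie, S., Ng, I. and Zheng, Y. (2024). Causal representation learning from multiple distributions: a general setting. *ICML*.

Zhou, S. (2014). Gemini: graph estimation with matrix variate normal instances. *Ann. Statist.* 42.

## Appendix A. Proof of Theorem 1

We write $a\lesssim b$ if $a\le\kappa^Cb$ for some $C$ depending only on $d$. We write $a\asymp b$ if this holds in both directions. In particular, $K^{d+1}$, $L$, $1/\alpha$ and $J$ are all $\lesssim1$. The hidden factors do not depend on $\lambda$, and only finitely many occur. We choose $C_1$ so that each is at most $\lambda$. Note that $\lambda\le\delta^{-1/32}$. The constant $C_2$ is chosen last.

We condition on the data and work on the event of Lemma 1, which has probability at least $1-2e^{-p}$. In this appendix and in Lemmas 2 and 3, $A$ denotes the whitened mixing matrix $\hat U^{-1/2}A$, and $\Theta_k$ denotes the symmetric part of the matrix in (1). With $M_k=A^{-\top}\Theta_kA^{-1}$, Lemma 1 gives

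$$
\|A\|,\ \|A^{-1}\|,\ \|\Theta_k\|\lesssim1,\qquad \|\hat M[x]-M[x]\|_F\le\delta^2\|x\|\quad\text{for all }x. \tag{7}
$$

Let $\Theta[y]=(\Theta_1y,\dots,\Theta_Ky)$, so that $M[Ay]=A^{-\top}\Theta[y]$. Row $b$ of $\Theta[y]$ is $\sum_{c\in\mathcal N[b]}y_c\theta_{bc}^\top$. Put $w_b=\|y_{\mathcal N[b]}\|$. By Assumption 1 and (7),

$$
\|\Theta[y]_b\|\asymp w_b. \tag{8}
$$

### A.1 The degree filter

Fix $r$. Let $D=\{a:|\mathcal N[a]|<r\}$ and $\mathcal W=A\mathbb R^D$, and put $P_r=I-\Pi_{\mathcal W}$. Then

$$
\|P_rAy\|\asymp\|y_{D^c}\|. \tag{9}
$$

**Fact 1.** $\|\hat P_r-P_r\|\lesssim\delta$.

*Proof.* Define $\mathcal K$ as $\hat{\mathcal K}$ with $M_k$ in place of $\hat M_k$. By (7), $\|\hat{\mathcal K}-\mathcal K\|\lesssim\delta^2$. For $\nu=\sum_cAe_c\otimes\nu_c$ we have

$$
\mathcal K\nu=\sum_bA^{-\top}e_b\otimes g_b,\qquad g_b=\sum_{c\in\mathcal N[b]}\theta_{bc}\wedge\nu_c. \tag{10}
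$$

Apply Lemma 3 to each $a\notin D$, then square and sum. Each $b$ lies in at most $d+1$ sets $\mathcal N[a]$, so

$$
\mathrm{dist}(\nu,\mathcal W\otimes\Lambda^{r-1})\lesssim\|\mathcal K\nu\|.
$$

Every unit vector in the range of $\Pi$ is therefore at distance $\lesssim\delta$ from $\mathcal W\otimes\Lambda^{r-1}$. Since $\dim\Lambda^{r-1}\lesssim1$,

$$
v^\top Tv\lesssim\delta^2\qquad\text{for unit }v\perp\mathcal W. \tag{11}
$$

Now let $v\in\mathcal W$ be a unit vector. Writing $v=Ay$ with $y\in\mathbb R^D$ gives $1=\langle (A^\top v)_D,y_D\rangle$, so $\|(A^\top v)_D\|\gtrsim1$.

For $a\in D$, choose an $(r-1)$-dimensional subspace containing all signatures at $a$. Let $\omega_a$ be the wedge product of an orthonormal basis of it. Then $\|\omega_a\|=1$, and (10) gives $\mathcal K(Ae_a\otimes\omega_a)=0$. For each standard basis element $\omega$, put

$$
\nu^\omega=\sum_{a\in D}(A^\top v)_a\langle\omega_a,\omega\rangle\,Ae_a\otimes\omega_a .
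$$

This vector lies in $\ker\mathcal K$ and has norm $\lesssim1$. Hence $\|(I-\Pi)\nu^\omega\|\le\|\hat{\mathcal K}\nu^\omega\|/\delta\lesssim\delta$. Moreover,

$$
\sum_\omega\langle\nu^\omega,v\otimes\omega\rangle=\|(A^\top v)_D\|^2\gtrsim1 .
$$

Some $\omega$ thus has $\langle\Pi\nu^\omega,v\otimes\omega\rangle\gtrsim1$, which forces $\|\Pi(v\otimes\omega)\|\gtrsim1$. Therefore

$$
v^\top Tv\gtrsim1\qquad\text{for unit }v\in\mathcal W. \tag{12}
$$

By (11), (12) and the Courant–Fischer theorem, $T$ has $\dim\mathcal W$ eigenvalues $\gtrsim1$, and the rest are $\lesssim\delta^2$. So $\hat P_r$ and $P_r$ have the same rank. For unit $v\perp\mathcal W$, we also have $\|(I-\hat P_r)v\|^2\lesssim v^\top Tv\lesssim\delta^2$. This proves the claim. $\square$

### A.2 The search

Consider one run of Step 3. By Markov's inequality, the event $\mathcal B=\{\|\Xi\|_F^2\le10KJ\}$ has probability at least $0.9$. On it, $\|\Xi\|\lesssim1$.

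#### The lists stay short

Suppose that $\mathcal B$ holds and that an $r\times j$ matrix $Z$ passes. Scale the witness $x=Ay$ in (4) so that $\|\hat P_rx\|=1$. Then $\|x\|\le\lambda$ and $H_Z(x)\le\lambda^2\delta^2$. By Fact 1, (7) and (9),

$$
\|y_{D^c}\|\gtrsim1,\qquad \|\Theta[y]\,\Xi_j\Pi_{\ker Z}\|_F\lesssim\lambda\delta .
$$

Each row belongs to at most $d+1$ sets $\mathcal N[a]$. Averaging over $a\notin D$, we find one such $a$ with $y_a\ne0$ and

$$
\|\Theta[y]_{\mathcal N[a]}\,\Xi_j\Pi_{\ker Z}\|_F\lesssim\lambda\delta\,|y_a| .
$$

Choose any $r$ rows in $\mathcal N[a]$. Each has $w_b\ge|y_a|$, so by Lemma 2(a) they form a matrix with $r$-th singular value $\gtrsim|y_a|$. Orthonormalizing them gives an $r\times K$ matrix $R$ with orthonormal rows and

$$
\|R\,\Xi_j\Pi_{\ker Z}\|_F\lesssim\lambda\delta .
$$

The rows of $R$ lie in the span of the signatures of the links meeting $\mathcal N[a]$. This span has dimension at most $s$. For each $a$, the set of all such $R$ therefore contains a fixed Frobenius $\delta$-net of size at most $(1+2\sqrt r/\delta)^{rs}\le\delta^{-s^2}$. Some member $R'$ of these $p$ nets satisfies

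$$
\|R'\,\Xi_j\Pi_{\ker Z}\|_F\le\lambda^2\delta. \tag{13}
$$

For fixed $R'$ and $Z$, the left side of (13) is the norm of at least $r(j-r)$ independent standard normal variables. So (13) has probability at most $(\lambda^2\delta)^{r(j-r)}$; this bound is trivial when $j\le r$. There are at most $(3\lambda/\delta)^{rj}$ grid matrices. The expected number that pass on $\mathcal B$ is thus at most

$$
p\,\delta^{-s^2}(3\lambda/\delta)^{rj}(\lambda^2\delta)^{r(j-r)}
\le p\,\delta^{-s^2-s}\lambda^{4(d+1)J}
\le p^2\delta^{-s^2-2s}.
$$

The last step uses $\lambda^{4(d+1)J}=\delta^{-J/4}\le p\,\delta^{-s}$. By Markov's inequality and a union bound over $j$, the probability that $\mathcal B$ holds and the run is abandoned is at most $J\delta\le0.1$.

#### The true guesses survive

Let $|\mathcal N[a]|=r$. Choose an $r\times K$ matrix $R_a$ whose rows are an orthonormal basis for the span of the signatures at $a$. Obtain $Z^a$ by rounding the entries of $R_a\Xi$ toward zero to multiples of $\delta$. On $\mathcal B$, its entries lie in $[-\lambda,\lambda]$. If $Z$ consists of its first $j$ columns, then

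$$
\|R_a\Xi_j\Pi_{\ker Z}\|_F=\|(R_a\Xi_j-Z)\Pi_{\ker Z}\|_F\lesssim\delta. \tag{14}
$$

Let $x_a=Ae_a/\|Ae_a\|$. By (2), $M[x_a]=M[x_a]R_a^\top R_a$. Hence (7) and (14) give $H_Z(x_a)\lesssim\delta^2$. Fact 1 and (9) give $\|\hat P_rx_a\|\gtrsim1$. Thus every initial segment of $Z^a$ passes.

#### Each true guess isolates its source

Put $O_a=I-R_a^\top R_a$. The matrix $O_a\Xi$ is independent of $R_a\Xi$, and hence of $Z^a$. For each $b$, row $b$ of $\Theta[y]O_a$ lies in a subspace of dimension $m\le d+1$ that does not depend on $y$.

Given $Z^a$, multiplication by $\Xi\,\Pi_{\ker Z^a}$ acts on this subspace as a standard Gaussian matrix with $m$ rows and at least $J-d-1$ columns. The distance from one row to the span of the others is a chi variable with at least $J-2d-1$ degrees of freedom. It is below $\sqrt\delta$ with probability at most $\delta^{(J-2d-1)/2}\le\sqrt\delta/p^2$. If no such distance is below $\sqrt\delta$, the smallest singular value is at least $\sqrt{\delta/(d+1)}$.

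Take a union bound over $a$, $b$ and the rows. With probability at least $1-(d+1)\sqrt\delta\ge0.9$,

$$
\|\Theta[y]O_a\,\Xi\,\Pi_{\ker Z^a}\|_F\gtrsim\sqrt\delta\,\|\Theta[y]O_a\|_F \tag{15}
$$

for all $y$ and all $a$ with $|\mathcal N[a]|=r$.

Let $x=Ay$ be a unit minimizer of $H_{Z^a}$. Then $H_{Z^a}(x)\le H_{Z^a}(x_a)\lesssim\delta^2$. By (7) and (14), the left side of (15) is $\lesssim\delta$. Hence $\|\Theta[y]O_a\|_F\lesssim\sqrt\delta$.

For $b\ne a$, row $b$ of $\Theta[y]O_a$ is a combination of the at most $2d+2\le s$ signatures at $a$ and $b$. The coefficient of $\theta_{bb}$ in this combination is $y_b$. By Assumption 1, the row has norm at least $\alpha|y_b|$. Therefore

$$
\|y-y_ae_a\|\lesssim\sqrt\delta. \tag{16}
$$

It follows that $|y_a|\gtrsim1$. By (2) and (7), $\sigma_r(\hat M[x])\gtrsim1$ and $\rho_r(\hat M[x])\lesssim\sqrt\delta$. So (5) holds.

#### Combining the three parts

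With probability at least $0.7$, a run is completed and yields a vector satisfying (5) and (16) for every $a$ with $|\mathcal N[a]|=r$. The probability that all runs fail for some $r$ is at most $(d+1)\,0.3^{\beta\log p}\le(d+1)p^{-\beta}$. We exclude this event. Assumption 1 implies $|\mathcal N[a]|\le K$, so the range of $r$ covers every source.

### A.3 Proof of assertions (i) and (ii)

For $Q\subset[p]$, define

$$
Q^\circ=\{c:\mathcal N[c]\subset Q\},\qquad \mathcal F_Q=A^{-\top}\mathbb R^Q,\qquad \mathcal P_Q=A\mathbb R^{Q^\circ}.
$$

By (7) and (8),

$$
\|(I-\Pi_{\mathcal F_Q})M[Ay]\|_F^2\asymp\sum_{b\notin Q}w_b^2\asymp\sum_{c\notin Q^\circ}y_c^2. \tag{17}
$$

**Accepted subspaces.** Let $\mathcal F$ be accepted in any run, from the unit vector $x=Ay$. Let $Q$ index the $r$ largest $w_b$. By Lemma 2(b), (7), (17) and (5),

$$
\|(I-\Pi_{\mathcal F_Q})\hat M[x]\|\lesssim\rho_r(\hat M[x])+\delta\le\delta^{1/3}\sigma_r(\hat M[x]).
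$$

Every unit vector of $\mathcal F$ equals $\hat M[x]u$ for some $u$ with $\|u\|\le1/\sigma_r(\hat M[x])$. Both $\mathcal F$ and $\mathcal F_Q$ have dimension $r$, so their distance is $\lesssim\delta^{1/3}$. For a vector satisfying (16), the same conclusion holds with $Q=\mathcal N[a]$, by (17).

The quantity $\|(I-\Pi_{\mathcal F_{Q'}})\Pi_{\mathcal F_Q}\|$ is zero if $Q\subset Q'$, and is $\gtrsim1$ otherwise. Thus each accepted subspace corresponds to a unique set $Q$, and $\preceq$ is exactly inclusion. After duplicates are removed, we have a family of distinct sets that contains every $\mathcal N[a]$.

**Vertices.** Let $\mathcal F$ correspond to $Q$. By (17), the map $x\mapsto(I-\Pi_{\mathcal F_Q})M[x]$ has kernel $\mathcal P_Q$, and its nonzero singular values are $\gtrsim1$. The map used in Step 4 differs from it by $\lesssim\delta^{1/3}$ in operator norm. Hence $\mathcal P(\mathcal F)$ has dimension $|Q^\circ|$ and is at distance $\lesssim\delta^{1/3}$ from $\mathcal P_Q$.

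Since $|Q^\circ|$ counts the vertices $a$ with $\mathcal N[a]\subset Q$, induction in (6) gives

$$
\mu(\mathcal F)=|\{a:\mathcal N[a]=Q\}|.
$$

Match the vertices of type $\mathcal F$ with these sources in any order. This gives a bijection for which the estimate in (ii) holds, because $\lambda\delta^{1/3}\le1/\lambda$.

**Edges.** We have $\langle A^{-\top}e_b,Ae_c\rangle=\mathbf 1\{b=c\}$. So $\|\Pi_{\mathcal F_Q}\Pi_{\mathcal P_{Q'}}\|$ is zero if $Q$ and $(Q')^\circ$ are disjoint, and is $\gtrsim1$ otherwise. Step 4 therefore joins $a\ne b$ exactly when some $c\in\mathcal N[a]$ has $\mathcal N[c]\subset\mathcal N[b]$.

If such a $c$ exists, then $a\in\mathcal N[c]\subset\mathcal N[b]$, so $ab$ is an edge. Conversely, if $ab$ is an edge, then $c=b$ works. The bijection is thus an isomorphism.

### A.4 Proof of assertion (iii)

Here $C$ denotes constants depending only on $d$. Steps 1 and 2 involve matrices of size at most $\lambda^Cp$. Step 3 examines at most $\beta\lambda^Cp^2$ guesses, at a cost of $\lambda^Cp^3$ each. Step 4 performs one spectral decomposition per accepted subspace. It also compares at most $\beta^2\lambda^Cp^4$ pairs of subspaces of dimension at most $d+1$, at a cost of $Cp$ each. The total is at most $\beta^2\lambda^Cp^5$. $\blacksquare$

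Assertion (ii) cannot in general be refined to single columns. If $\mathcal N[c]\subset\mathcal N[a]$ with $c\ne a$, adding a small multiple of $Ae_c$ to $Ae_a$ gives another representation with the same graph. This ambiguity is the group described by Draisma, Kuhnt and Zwiernik (2013).

## Appendix B. Proof of Theorem 2

Label the isolated edge $12$. The matrix $\Omega'$ is a block-diagonal part of $\Omega$, so its eigenvalues lie in $[1/L,L]$. Its links are a subset of those of $\Omega$, with the same signatures. It therefore satisfies Assumptions 1–3.

Let $N=nq$ and $\tau^2=1/(2L)$. Place the $n$ source matrices side by side. Under either model, the resulting $p\times N$ matrix has the law of

$$
\tau W+\begin{pmatrix}B\\R\end{pmatrix}.
$$

Here $W$ is standard Gaussian, $B$ has two rows, and $W,B,R$ are independent. The matrices $B$ and $R$ are centered Gaussian, with covariance eigenvalues in $[\tau^2,L]$. Only the law of $B$ differs between the models.

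Draw $A$ from Haar measure on the orthogonal group. We show that, under either model, the law of the data is within $0.05$ in total variation of the law obtained by setting $B=0$.

**Absorbing the first two rows.** Write $R=\tau W'+R'$, with $W'$ standard Gaussian and independent of $R'$. Condition on $R'$ and project away its column span. This bounds the smallest singular value of $R$ below by $\tau$ times that of a standard Gaussian $(p-2-N)\times N$ matrix.

The latter is at least $\sqrt{p-2-N}-\sqrt N-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001). Since $1\le N\le cp$, a small $c$ ensures that, with probability at least $0.99$,

$$
V:=R^\top R\succeq vI,\qquad v=\tau^2p/4 .
$$

Fix such an $R$. Define

$$
H=BV^{-1}R^\top,\qquad F=\big(I_2+(I_2+HH^\top)^{1/2}\big)^{-1},\qquad \Delta=H^\top FB .
$$

Then $HR=B$, $\|F\|\le1/2$ and $R+\Delta=(I+H^\top H)^{1/2}R$. Consequently,

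$$
(R+\Delta)^\top(R+\Delta)=R^\top R+B^\top B .
$$

For fixed $Y$, the law of $A(\tau W+Y)$ depends only on $Y^\top Y$. We may therefore replace $(B,R)$ by $(0,R+\Delta)$. It remains to compare $\tau W+\Delta$ with $\tau W$ on the last $p-2$ rows.

**The second moment.** Replace $B$ by zero if $\|B\|_F^2>100LN$. By Markov's inequality, this changes its law by at most $0.02$. Let $B'$ be an independent copy, with corresponding matrices $F'$ and $\Delta'$. The chi-square divergence of the Gaussian location mixture satisfies

$$
1+\chi^2=\mathbb E\exp\big(\langle\Delta,\Delta'\rangle/\tau^2\big).
$$

We have

$$
\langle\Delta,\Delta'\rangle=\mathrm{tr}\big(F\,BV^{-1}B'^\top F'\,B'B^\top\big)
\le\frac1{8v}\Big(\|B(vV^{-1})B'^\top\|_F^2+\|BB'^\top\|_F^2\Big).
$$

The right side can only increase if we undo the truncation of $B'$. Given $B$, it is then $1/v$ times the average of eight squared centered normal variables. Each has variance at most $L\|B\|_F^2\le100L^2N$. By convexity of the exponential,

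$$
1+\chi^2\le\Big(1-\frac{200L^2N}{v\tau^2}\Big)^{-1/2}=\Big(1-\frac{3200L^4N}{p}\Big)^{-1/2}.
$$

For small $c$, the corresponding total variation distance is at most $0.02$. Adding the two exceptional probabilities gives $0.05$.

The two data laws are thus within $0.1$ of each other. Their graphs have different numbers of edges, so the two error probabilities, averaged over $A$, sum to at least $0.9$. One of them is at least $0.45$ for some $A$. $\blacksquare$

## Appendix C. Proof of Proposition 1

Fix a link $e$ and at most $s-1$ other links, and condition on the signatures of the latter. Their span has dimension $m\le K/2$. Let $t\le1$.

Suppose that $\theta_e$ is within $\sigma t$ of this span. Since $\|u_e\|\le\sqrt K$, the vector $u_e$ then lies in the product of an $m$-dimensional ball of radius $\sqrt K$ and a $(K-m)$-dimensional ball of radius $t\sqrt K$.

Comparison with the Gaussian integral shows that a $j$-dimensional ball of radius $\sqrt K$ has volume at most $(2\pi)^{j/2}e^{K/2}$. The probability of the event is therefore at most

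$$
2^{-K}(2\pi)^{K/2}e^Kt^{K-m}\le(16t)^{K/2}.
$$

Take $t=p^{-(4s+2)/K}/16$. There are at most $p^{2s}$ choices of the links, so all these distances exceed $\sigma t$ with probability at least $1-1/p$. On that event, every combination of at most $s$ signatures satisfies

$$
\Big\|\sum_ez_e\theta_e\Big\|\ge\sigma t\max_e|z_e|\ge\frac{\sigma t}{\sqrt s}\|z\|. \qquad\blacksquare
$$

## Appendix D. Supporting lemmas

### D.1 Lemma 1

**Lemma 1.** *Under the conditions of Theorem 1, including the case of a perturbed covariance $\Sigma$, the bounds (7) hold with probability at least $1-2e^{-p}$.*

*Proof.* In this proof, $A$ and $\Theta_k$ have their original meanings. Let $\hat C^S$ be the matrix $\hat C$ computed from the sources, and let $C^S$ be its expectation under (1).

Since $\Omega$ is symmetric, $\Omega\,\mathrm{vec}(S)=\mathrm{vec}(Y)$ with $Y=\sum_l\Theta_l^\top S\Psi_l$. Under (1), $\mathbb E[\mathrm{vec}(S)\mathrm{vec}(Y)^\top]=I$. Hence $\mathbb E[S\Psi_kY^\top]=\mathrm{tr}(\Psi_k)I$, that is,

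$$
\sum_lC^S_{kl}\Theta_l=t_kI,\qquad t_k=\mathrm{tr}(\Psi_k)/q. \tag{18}
$$

Bessel's inequality gives $\sum_kt_k^2\le1$.

For a unit vector $v=(v_1,\dots,v_K)\in\mathbb R^{pK}$, put $T_v=\sum_k\Psi_k^\top\otimes v_k^\top$. Then $\|T_v\|_F^2=q$, $\|T_v\|^2\le LK^2$, and

$$
v^\top\hat C^Sv=\frac1{nq}\sum_{i=1}^n\|T_v\mathrm{vec}(S^{(i)})\|^2 .
$$

Taking expectations shows that the eigenvalues of $C^S$ lie in $[1/L,L]$. By (18), $\|\Theta_k\|\le L$. The same formula shows that $\|\mathbb E\hat C^S-C^S\|\le\|\Sigma-\Omega^{-1}\|$ when the true covariance is $\Sigma$.

We can write $nq\,v^\top\hat C^Sv=z^\top Hz$, where $z$ is standard Gaussian and $H\succeq0$. Since $\|\Sigma\|\le2L$, we have $\|H\|\le2L^2K^2$ and $\mathrm{tr}(H)\le2Lnq$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that

$$
\mathbb P\big(|z^\top Hz-\mathrm{tr}H|>u\big)\le2\exp\Big(-c\min\Big\{\frac{u^2}{\|H\|_F^2},\frac u{\|H\|}\Big\}\Big).
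$$

Use $\|H\|_F^2\le\|H\|\,\mathrm{tr}(H)$ and a $1/4$-net of the unit sphere with at most $9^{pK}$ points. With probability at least $1-2e^{-p}$,

$$
\|\hat C^S-C^S\|\le c'\sqrt{\frac{L^3K^3p}{nq}}+\lambda^{-C_2}\le\delta^3,
$$

provided that $C_2$ is large enough. Here $c'$ is a numerical constant.

On this event, the eigenvalues of $\hat C^S$ lie in $[1/(2L),2L]$. Let $\tilde\Theta_k$ solve (18) with $\hat C^S$ in place of $C^S$. Then $\|\tilde\Theta_k-\Theta_k\|\le2L^2\delta^3$.

The matrix $\tilde A=\hat U^{-1/2}A$ satisfies $\tilde A\hat C^S_{11}\tilde A^\top=I$, so $\|\tilde A\|,\|\tilde A^{-1}\|\le\sqrt{2L}$. The whitened blocks are $\tilde A\hat C^S_{kl}\tilde A^\top$. Hence the solution of (3) is exactly $\tilde M_k=\tilde A^{-\top}\tilde\Theta_k\tilde A^{-1}$. After symmetrization,

$$
\|\hat M[x]-M[x]\|_F\le4\sqrt KL^3\delta^3\|x\|\le\delta^2\|x\|. \qquad\square
$$

### D.2 Lemma 2

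**Lemma 2.** *Under Assumptions 1 and 2, the following hold for every $y\in\mathbb R^p$.*

*(a) If $u\in\mathbb R^p$ has at most $d+2$ nonzero entries, then*

$$
\|u^\top\Theta[y]\|^2\ge\frac{\alpha^2}{d+1}\sum_bu_b^2w_b^2 .
$$

*(b) If $r\le d+1$ and $Q$ indexes the $r$ largest $w_b$, then*

$$
\sum_{b\notin Q}w_b^2\le\frac{s}{\alpha^2}\,\rho_r(\Theta[y])^2 .
$$

*Proof.* We have $u^\top\Theta[y]=\sum_ez_e\theta_e^\top$, where $z_{bb}=u_by_b$ for a loop and $z_{bc}=u_by_c+u_cy_b$ for an edge. At most $s$ of these coefficients are nonzero. Also,

$$
\sum_bu_b^2w_b^2=\sum_bz_{bb}^2+\sum_{\text{edges }bc}\big(z_{bc}^2-2z_{bb}z_{cc}\big)\le(d+1)\|z\|^2 .
$$

Assumption 1 now gives (a).

For (b), relabel the vertices so that $w_1\ge\dots\ge w_p$. Split the rows into consecutive blocks of size $r+1$. Let $Y$ have rank at most $r$. Each complete block supports a unit vector $u$ with $u^\top Y=0$. By (a),

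$$
\|\Theta[y]-Y\|_F^2\ge\frac{\alpha^2}{d+1}\sum_{1\le i\le p/(r+1)}w_{i(r+1)}^2\ge\frac{\alpha^2}{(d+1)(r+1)}\sum_{b>r}w_b^2. \qquad\square
$$

### D.3 Lemma 3

**Lemma 3.** *Suppose that Assumptions 1–3 hold. Let $\nu_1,\dots,\nu_p\in\Lambda^j$, and put $g_b=\sum_{c\in\mathcal N[b]}\theta_{bc}\wedge\nu_c$. If $|\mathcal N[a]|>j$, then*

$$
\|\nu_a\|\lesssim\max_{b\in\mathcal N[a]}\|g_b\| .
$$

*Proof.* At most $s$ links meet $\mathcal N[a]$. Extend their signatures to a basis of $\mathbb R^K$ by adding an orthonormal basis of their orthogonal complement. By Assumption 1 and $\|\Theta_k\|\le L$, all singular values of this basis are $\asymp1$.

Call a wedge product of distinct basis vectors a *monomial*. Since $j\le d$, the norm of an element of $\Lambda^j$ or $\Lambda^{j+1}$ is $\asymp$ its largest absolute monomial coefficient. Write $\nu_c(m)$ for the coefficient of a monomial $m$ in $\nu_c$. Let $\gamma$ be the largest absolute coefficient in any $g_b$ with $b\in\mathcal N[a]$.

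The signatures that occur in a monomial $m$ form a graph on $[p]$, possibly with loops. A *tree component* of $m$ is the vertex set of a connected component with no loop and no cycle. An isolated vertex without a loop is a tree component.

**Claim.** If $\mathcal T\subset\mathcal N[a]$ is a tree component of $m$ and $\mathcal T$ meets $\mathcal N[c]$, then $|\nu_c(m)|\le|\mathcal T|\gamma$.

We use induction on $|\mathcal T|$. If $c\in\mathcal T$, take $b=c$. Otherwise take any $b\in\mathcal T\cap\mathcal N[c]$. In both cases $\theta_{bc}$ is a basis vector that does not occur in $m$. The coefficient of $\theta_{bc}\wedge m$ in $g_b$ is

$$
\nu_c(m)+\sum_{c'}\pm\,\nu_{c'}(m_{c'}).
$$

Here $c'$ runs over the neighbors of $b$ in the tree, and $m_{c'}$ is obtained from $m$ by replacing $\theta_{bc'}$ with $\theta_{bc}$.

Deleting the edge $bc'$ cuts off a branch $\mathcal T_{c'}$ containing $c'$. By the choice of $b$, the new link $bc$ does not meet this branch. So $\mathcal T_{c'}$ is a smaller tree component of $m_{c'}$, and it meets $\mathcal N[c']$. The branches have $|\mathcal T|-1$ vertices in total. The induction hypothesis gives

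$$
|\nu_c(m)|\le\gamma+\sum_{c'}|\mathcal T_{c'}|\,\gamma=|\mathcal T|\gamma .
$$

When $|\mathcal T|=1$ the sum is empty, which starts the induction. This proves the claim.

Now let $m$ be any monomial of degree $j$. Unless a component of $m$ is a tree contained in $\mathcal N[a]$, it has at least as many links as it has vertices in $\mathcal N[a]$. But $m$ has at most $j<|\mathcal N[a]|$ links, so some tree component is contained in $\mathcal N[a]$. The claim with $c=a$ gives $|\nu_a(m)|\le(d+1)\gamma$, and the lemma follows. $\square$
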